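\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\emod}{\epsilon_{\mathrm{Model}}}
\newcommand{\norm}[1]{\|#1\|_\infty}

\title{Maximum Entropy Model Correction\\ with Arbitrarily Inaccurate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Correcting Value Iteration (MoCoVI) plans in an approximate model that it corrects through queries to the true dynamics. Its known analysis ensures convergence in advance only if the worst-case model error is of order $1-\gamma$. We remove this requirement. With enough memory, MoCoVI converges geometrically for every model with bounded KL error, in both policy evaluation and control, and it is stable under query errors. We then show that model error can be made a one-time cost. Let $\Gamma$ bound the product of the average KL error, the horizon, and a concentration coefficient. A trust-region form of MoCoVI reaches relative accuracy $e^{-L}$ with $O(1+\Gamma+L/\log(e+L/\Gamma))$ exact queries. This rate is global and superlinear, and it holds in finite and continuous state spaces. A matching lower bound shows that the better of this algorithm and value iteration is optimal among deterministic algorithms, up to a universal constant.
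\end{abstract}

\section{Introduction}

A planning agent often has two sources of information about its environment. One is the true transition kernel $P$, which it consults through \emph{queries}: it names a function $\phi$ of the state and receives the next-state expectations $P\phi$. The other is an approximate model $\hat P$. Queries are expensive, while computation with $\hat P$ is treated as free. Value Iteration (VI) uses only the first source and needs on the order of $H\log(1/\delta)$ queries for relative accuracy $\delta$, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. Planning in $\hat P$ uses only the second, and solves the wrong problem.

\citet{moco} combine the two in Model Correcting Value Iteration (MoCoVI). It changes $\hat P$ as little as possible, in KL divergence, to agree with $P$ on past value functions, and then plans in the corrected model. Their main convergence theorem has a linear rate proportional to $H$ times the worst-case model error. It therefore ensures convergence in advance only for very accurate models, although their experiments succeed with poor ones. The recent algorithm of \citet{ievi} converges for every model, but its query bound still multiplies $\log(1/\delta)$ by the worst-case error. This raises the question: \emph{Must an agent pay for model error at every iteration, or can it pay once?}

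Our starting point is that successive corrections draw on a single budget, the initial KL error. In Section~\ref{sec:mocovi} we use this to remove the accuracy requirement from the convergence theorem of MoCoVI. In Section~\ref{sec:tr} we add a trust region and obtain a query bound in which the \emph{average} model error is \emph{added} to a term that grows more slowly than $\log(1/\delta)$. Section~\ref{sec:lower} gives the matching lower bound. All proofs are in the appendices.

\section{Background}

We consider a discounted MDP $(\X,\A,r,P,\gamma)$ with a standard Borel state space, finitely many actions, known rewards $r\in[0,1]$, and $0<\gamma<1$. Value and basis functions are bounded and measurable. We write $qf=\int f\,dq$, $(Pf)(x,a)=\int f(y)P(dy|x,a)$, and $\spn(f)=\sup f-\inf f$. The Bellman operator $T$ maps $v$ to the average of $r+\gamma Pv$ under a given policy in Policy Evaluation (PE), and to $\max_a(r+\gamma Pv)$ in Control. Its fixed point is $V^\dagger$. In Control, $V^\dagger=V^*$ and $Q^*=r+\gamma PV^*$. The model error is
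\[
\emod(x,a)=\sqrt{\KL\big(P(\cdot|x,a)\,\|\,\hat P(\cdot|x,a)\big)},
\]
and we assume that it is finite at each pair. When $(x,a)$ is fixed, lower-case letters such as $p,\hat p,p_k$ denote the next-state distributions of the kernels $P,\hat P,P_k$.

\subsection{Maximum entropy model correction}

Given basis functions $\phi_j$ and query results $\psi_j\approx P\phi_j$, the corrected distribution $\bar p$ of \citet{moco} at $(x,a)$ minimizes
\begin{equation}\label{eq:F}
F(q)=\KL(q\|\hat p)+\beta^{-2}\sum_j\big(q\phi_j-\psi_j(x,a)\big)^2 .
\end{equation}
Exact queries correspond to $\beta=0$. In that case $\beta^{-2}y^2$ means $0$ if $y=0$ and $\infty$ otherwise. We rely on the Pythagorean inequality, which for $\beta=0$ is due to \citet{csiszar}.

\begin{lemma}\label{lem:pyth}
If $F(q)<\infty$, then $F(q)-F(\bar p)\ge \KL(q\|\bar p)+\beta^{-2}\sum_j((q-\bar p)\phi_j)^2$.
\end{lemma}

Suppose that $p_0,p_1,\dots$ are exact corrections for a growing set of basis functions. Lemma~\ref{lem:pyth} gives $\KL(p_{k+1}\|p_k)\le\KL(p_{k+1}\|\hat p)-\KL(p_k\|\hat p)$. Since $p$ is always feasible,
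\begin{equation}\label{eq:budget}
\KL(p_k\|\hat p)\le\emod(x,a)^2,\qquad \sum_{k\ge0}\KL(p_{k+1}\|p_k)\le\emod(x,a)^2 .
\end{equation}
This is the budget mentioned above. The same telescoping is familiar from boosting \citep{warmuth}.

At iteration $k\ge0$, MoCoVI forms the corrected kernel $P_k$ from the basis functions $\{V_j:j\in I_k\}$, where $I_k\subseteq\{0,\dots,k-1\}$ and $|I_k|\le d$. It computes the fixed point $V_k$ of the Bellman operator $T_k$ of $P_k$ and, in Control, an optimal policy $\pi_k$ for $P_k$. It then makes one query to obtain $\psi_k\approx PV_k$. \citet{moco} let $I_k$ be a sliding window of length $d$. We take the initial basis functions to be zero, as they do in their experiments.

\subsection{Impact of model error on convergence}\label{sec:known}

Let $\epsilon>0$ be an upper bound on $\norm{\emod}$, let $\xi\ge\sup_j\norm{\psi_j-PV_j}$, and define
\[
z=\gamma H\epsilon .
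\]
With $\beta=\sqrt d\,\xi/\epsilon$, Theorem~2 of \citet{moco} bounds the error of MoCoVI by a term that decays as $\gamma'^K$ plus a query error term of order at least $\gamma Hd\xi$. The rate $\gamma'$ is $3\sqrt2\,z$ times a ratio that depends on the iterates and on the unknown $V^\dagger$. The only general bound given for this ratio is $1$. Their Control bound also carries the factor $1/(1-3\sqrt2\,z)$, so it requires $z<1/(3\sqrt2)$ whatever the ratio is.

Two other methods use the same queries. Let $R_E=\gamma H\sup_{x,a}\|p-\hat p\|_1\le\sqrt2\,z$. Operator Splitting VI \citep{osvi} has rate $R_E$ and can diverge if $R_E>1$. Implicit-Euler VI \citep[IE-VI;][Theorem~2]{ievi} works for every model and uses
\begin{equation}\label{eq:ievi}
O\big(\max\{1,R_E\}\,\log(8H)\,\log(1/\delta)\big)
\end{equation}
queries. This is the strongest earlier guarantee that we know for planning with a model of large error.

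\section{Model Correcting Value Iteration with an Arbitrary Model}\label{sec:mocovi}

\subsection{Geometric Convergence}

With a poor model, a single iteration need not reduce the error, so we analyze blocks of $m$ iterations. Let $B_n=\{nm,\dots,nm+m-1\}$ and $B_{-1}=\emptyset$. We call the memory \emph{$m$-nested} if $I_{nm}\supseteq B_{n-1}$, and $I_{k+1}=I_k\cup\{k\}$ whenever $k$ and $k+1$ lie in the same block. Three cases are of interest.
\begin{enumerate}
\item[(a)] Every sliding window with $d\ge1$ is $1$-nested.
\item[(b)] \emph{Full memory}, $I_k=\{0,\dots,k-1\}$, is $m$-nested for every $m$. Up to iteration $K$, this is the original algorithm with $d\ge K$.
\item[(c)] Keeping only the current and the previous block is $m$-nested with $d=2m$.
\end{enumerate}

\begin{theorem}\label{thm:geo}
Run MoCoVI for PE or Control with $\beta=\sqrt d\,\xi/\epsilon$ and a memory that is $m$-nested up to iteration $K$. Suppose that
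\[
\gamma_m=\frac{z}{1+z}+\frac{z(1+z)}{\sqrt m}<1 .
\]
Let $\omega=\gamma H\xi\sqrt{2d/m}$ and $E=\gamma_m^{\lfloor K/m\rfloor}H+6\omega/(1-\gamma_m)$. Then
\[
\norm{V^\dagger-V_K}\le zE+\omega,
\qquad\text{and in Control}\qquad
\norm{V^*-V^{\pi_K}}\le z(2+z)E+2(1+z)\omega .
\]
For every $z>0$, the choice $m=\lceil4z^2(1+z)^4\rceil$ gives $\gamma_m\le1-\frac1{2(1+z)}$.
\end{theorem}

With exact queries and full memory, $\beta=\omega=0$ and the algorithm depends on neither $m$ nor $\epsilon$. Thus MoCoVI, with no damping and no tuning, converges geometrically whenever $\norm{\emod}<\infty$. Case (c) gives the same rate with a memory that does not grow with the target accuracy, and with a limiting error proportional to $\xi$.

The theorem also sharpens the earlier result for accurate models and any window length. If $3\sqrt2\,z<1$, then $\gamma_1\le2.05z$, which is less than half of the earlier a priori rate $3\sqrt2\,z$. The query error is multiplied by $\sqrt d$ in place of $d$.

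The proof maintains a function $U$ with $TU\le U$ in the span of the basis functions and the constants. Such a function bounds the iterates from above and pushes them toward $V^\dagger$ on that side. The budget then shows that the average of the next block, shifted by a small constant, can replace $U$.

For large $z$, Theorem~\ref{thm:geo} gives $O(z^7\log(z/\delta))$ exact queries. This has no $\log H$ factor, but its dependence on $z$ is worse than in \eqref{eq:ievi}. The improvement over \eqref{eq:ievi} comes from the results that follow.

\subsection{Superlinear Convergence}

Theorem~\ref{thm:geo} lets every block spend the whole budget. With full memory, each state-action pair can spend it only once, but different pairs may do so at different times. A bound on the densities of the model limits this effect.

\begin{proposition}\label{prop:super}
Suppose that $\norm{\emod}<\infty$ and that $\hat P(\cdot|x,a)\le C_0\kappa$ for all $(x,a)$, for some distribution $\kappa$ and some $C_0<\infty$. With exact queries and full memory, MoCoVI satisfies $\norm{V_k-V^\dagger}^{1/k}\to0$ in both PE and Control.
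\end{proposition}

\section{Trust-Region Model Correcting Value Iteration}\label{sec:tr}

We now make the superlinear rate explicit and replace the worst-case model error by an average. From here on, queries are exact and we consider Control. PE is the one-action case, obtained by averaging $r$, $P$, and $\hat P$ under the policy.

For a deterministic stationary policy $\pi$, start the true process at $(X_0,A_0)=(x,a)$, follow $\pi$ afterwards, and define
\[
\eta^\pi_{x,a}=\sum_{t\ge1}\gamma^t\Pr\big((X_t,A_t)\in\cdot\,\big).
\]
Let $\mathcal O$ be the set of all these measures. The \emph{total model error} is
\[
\Gamma(P,\hat P)=\inf\Big\{\int\emod^2\,d\mu\;:\;\mu\text{ is a measure with }\eta\le\mu\text{ for all }\eta\in\mathcal O\Big\}.
\]
It is finite in every finite MDP. More generally, suppose that a distribution $\mu_0$ has concentration coefficient $C$, in the sense that $(1-\gamma)\eta\le C\mu_0$ for all $\eta\in\mathcal O$ \citep[cf.][]{munos}. Then
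\[
\Gamma(P,\hat P)\le C\,H\;\mathbb E_{(x,a)\sim\mu_0}\big[\KL(p\|\hat p)\big].
\]
The expectation is the excess log-loss of the model on data from $\mu_0$. Since the sum defining $\eta$ omits $t=0$, $C$ can be finite in continuous spaces. For instance, $P(\cdot|x,a)\le C_0\kappa$ gives $C\le C_0|\A|$ when $\mu_0$ is $\kappa$ with uniform actions.

Algorithm~\ref{alg} makes two changes to full-memory MoCoVI. First, it keeps the new value function within distance $R$ of the last accepted Bellman backup, which limits the harm done by a poor correction. The radius shrinks after an accepted step and grows after a rejected one. Second, it queries the square of each step, so that the corrected model has the true variance along that step. The map in line~4 is a $\gamma$-contraction and requires no query.

\begin{algorithm}[h]
\caption{TR-MoCoVI$(K,\rho)$}\label{alg}
\begin{algorithmic}[1]
\State $V\gets0$, \ $W\gets\max_a r(\cdot,a)$, \ $R\gets2H/\rho$, \ $\Phi\gets\emptyset$
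\For{$k=0,\dots,K-1$}
\State Let $P_k$ be the exact correction of $\hat P$ for the basis $\Phi$, with Bellman operator $T_k$.
\State Let $V'$ be the fixed point of $v\mapsto\min\{W+R,\max\{W-R,T_kv\}\}$.
\State Query $V'$ and $(V'-V)^2$, and add both to $\Phi$.
\If{$\norm{TV'-W}\le R$}
\State $V\gets V'$, \ $W\gets TV'$, \ $R\gets\rho R$ \Comment{accept}
\Else
\State $R\gets R/\rho$ \Comment{reject}
\EndIf
\EndFor
\State \Return $Q=r+\gamma PV$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tr}
Let $\Gamma(P,\hat P)\le\Gamma$ with $0<\Gamma<\infty$, let $0<\rho\le1/2$, and let $c_0=2\cdot10^7$. With $2K$ queries, TR-MoCoVI returns $Q$ such that
\[
\norm{Q-Q^*}\le H\,\rho^{\,K-c_0\Gamma/\rho^6}.
\]
In particular, if $K\ge128c_0\Gamma$ and $\rho=(2c_0\Gamma/K)^{1/6}$, then $\norm{Q-Q^*}\le H(2c_0\Gamma/K)^{K/12}$.
\end{theorem}

The choice $\rho=1/2$ needs no knowledge of the model error and reaches error $\delta H$ in $O(1+\Gamma+\log(1/\delta))$ queries. The greedy policy for $Q$ loses at most $2H\norm{Q-Q^*}$, so a policy of the same accuracy costs $O(\log H)$ further queries. We have not optimized the constants.

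To compare with \eqref{eq:ievi}, take $C=O(1)$ and an average KL error of order $1/H$. Then $\Gamma=O(1)$, and Theorem~\ref{thm:tr} needs $O(\log(1/\delta)/\log\log(1/\delta))$ queries for every horizon. If the error is spread evenly, with $\|p-\hat p\|_1$ of order $H^{-1/2}$, the IE-VI bound is of order $\sqrt H\log H\log(1/\delta)$. If the model has constant error on a $1/H$ fraction of the pairs, that bound is of order $H\log H\log(1/\delta)$. In both cases the a priori supremum-norm rates of \citet{osvi,moco} exceed one for large $H$. Those two papers also give weighted-norm bounds, but they require a small error as well. IE-VI does retain one advantage: it needs neither finite KL error nor a concentration coefficient.

Deriving a superlinear rate from a bounded total change of a matrix estimate is an idea from the analysis of quasi-Newton methods \citep{rodomanov,jiang}. Those results concern smooth problems in Euclidean norms. For finite MDPs, \citet{qpi} update a transition matrix by Frobenius projections and prove local superlinear convergence. Theorem~\ref{thm:tr} is global and explicit, and the number of states does not appear in it. Its proof uses the law of total variance \citep{azar} together with a Hellinger comparison of means, a combination also used by \citet{foster} and \citet{zwang}.

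\section{Optimal Query Complexity}\label{sec:lower}

Consider deterministic algorithms that know $\X,\A,r,\gamma,\hat P$ and $\Gamma$, choose arbitrary query functions adaptively, and have unlimited computation. Let $\mathsf N(\gamma,\Gamma,\delta)$ be the least number of exact queries with which such an algorithm finds $V$ with $\norm{V-V^*}\le\delta H$ on every problem with $\Gamma(P,\hat P)\le\Gamma$.

\begin{theorem}\label{thm:lower}
Let $1/2\le\gamma<1$, $\Gamma>0$, $0<\delta<1/36$, and $L=\log(1/\delta)$. With universal constants,
\[
\mathsf N(\gamma,\Gamma,\delta)=\Theta\Big(1+\min\Big\{HL,\;\Gamma+\frac{L}{\log(e+L/\Gamma)}\Big\}\Big).
\]
The lower bound already holds for finite MDPs with one action.
\end{theorem}

VI attains the first term of the minimum and TR-MoCoVI attains the second. The lower bound uses a resisting oracle \citep{nemirovski} on a layered chain. \citet{goyal} use a chain to bound methods whose iterates lie in the span of earlier iterates and backups. Here no span restriction is imposed.

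\section{Conclusion}

Convergence of maximum entropy model correction does not depend on the model being accurate. With enough memory, MoCoVI converges for every bounded KL error. With a trust region, the total model error enters the query complexity additively, and the resulting bound, combined with that of VI, is optimal for deterministic algorithms. Several questions remain. We do not know whether a fixed sliding window suffices when the model error is large, and we do not claim that the power of $z$ in Theorem~\ref{thm:geo} is sharp. Theorem~\ref{thm:tr} does not cover noisy queries, and Theorem~\ref{thm:lower} does not cover randomized algorithms.

\appendix

\section{List of appendices}
\begin{itemize}
\item Appendix~\ref{app:maxent} proves Lemma~\ref{lem:pyth} and collects standard inequalities.
\item Appendix~\ref{app:mocovi} proves Theorem~\ref{thm:geo} and Proposition~\ref{prop:super}.
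\item Appendix~\ref{app:tr} proves Theorem~\ref{thm:tr}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Technical details of the correction}\label{app:maxent}

\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
For $\beta=0$ we use Theorems~2.1 and~2.2 of \citet{csiszar}. They state that if a convex set of distributions is closed in total variation and contains an element of finite divergence from $\hat p$, then $\KL(\cdot\|\hat p)$ has a minimizer $\bar p$ on the set, and $\KL(q\|\hat p)\ge\KL(q\|\bar p)+\KL(\bar p\|\hat p)$ for all $q$ in the set. Our constraint set is convex, is closed because the $\phi_j$ are bounded, and contains $p$.

For $\beta>0$, let $\lambda$ minimize the strongly convex function $\log\hat p(e^{\lambda\cdot\phi})-\lambda\cdot\psi+\beta^2\|\lambda\|_2^2/4$, and let $d\bar p\propto e^{\lambda\cdot\phi}d\hat p$. Stationarity gives $\lambda=2\beta^{-2}(\psi-\bar p\phi)$. We have
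\begin{align*}
\KL(q\|\hat p)-\KL(\bar p\|\hat p)&=\KL(q\|\bar p)+\lambda\cdot(q-\bar p)\phi,\\
\beta^{-2}\big(\|q\phi-\psi\|_2^2-\|\bar p\phi-\psi\|_2^2\big)&=\beta^{-2}\|(q-\bar p)\phi\|_2^2-\lambda\cdot(q-\bar p)\phi .
\end{align*}
Adding them proves the claim with equality, and shows that $\bar p$ is the minimizer of $F$.
\end{proof}

The corrected distributions form a measurable kernel. For $\beta>0$, this holds because $\lambda$ is the unique minimizer of a function that is measurable in $(x,a)$ and continuous in $\lambda$. With exact queries, the minimum of $F$ increases as $\beta\downarrow0$ and is bounded by its value at $\beta=0$. By Lemma~\ref{lem:pyth} and Pinsker's inequality, the minimizers are Cauchy in total variation. Their limit is feasible, and it is the exact correction by lower semicontinuity of KL.

We write $\TV(q,q')=\frac12\|q-q'\|_1$ and $h(q,q')=\int(\sqrt{dq}-\sqrt{dq'})^2$. We use the standard bounds
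\[
|(q-q')f|\le\TV(q,q')\,\spn(f),\qquad \TV(q,q')\le\sqrt{\KL(q\|q')/2},\qquad h(q,q')\le\min\{2,\KL(q\|q')\}.
\]
The next inequality is a known form of second-order mean comparison \citep[cf.][]{kwang}.

\begin{lemma}\label{lem:hel}
For bounded $u$, $\;|(q'-q)u|\le h(q,q')\,\spn(u)+2\sqrt{h(q,q')\,\mathrm{Var}_q(u)}$.
\end{lemma}
\begin{proof}
In terms of densities, $q'-q=(\sqrt{q'}-\sqrt q)^2+2\sqrt q\,(\sqrt{q'}-\sqrt q)$. Integrate against $u-qu$. Use $|u-qu|\le\spn(u)$ in the first term and the Cauchy--Schwarz inequality in the second.
\end{proof}

Finally, $T$ is a monotone $\gamma$-contraction with $T(v+c)=Tv+\gamma c$ for constants $c$. Hence $\norm{v-V^\dagger}\le H\norm{Tv-v}$, and $Tv\le v+c$ implies $V^\dagger\le v+Hc$. The same holds for every other Bellman operator and its fixed point.

\section{Proofs for Section~\ref{sec:mocovi}}\label{app:mocovi}

Let $\nu=\xi\sqrt{2d/m}$, so that $\omega=\gamma H\nu$ and $\gamma(\omega+\nu)=\omega$. We call $U$ a \emph{ceiling for block $n$} if $TU\le U$ and $U-\frac1m\sum_{j\in B_{n-1}}V_j$ is constant. Every ceiling satisfies $U\ge V^\dagger$.

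Let $F_k$ be the objective \eqref{eq:F} at iteration $k$. By the choice of $\beta$, we have $0\le F_k(p_k)\le F_k(p)\le2\epsilon^2$. If $k\in B_n$, then $I_k\supseteq B_{n-1}$. Apply Lemma~\ref{lem:pyth} with $q=p$, followed by Pinsker's inequality and Cauchy--Schwarz. For a ceiling $U$ for block $n$, this gives
\begin{equation}\label{eq:close}
\TV(p,p_k)\le\epsilon,\qquad |(p-p_k)U|\le\beta\sqrt{2\epsilon^2/m}=\nu .
\end{equation}

\begin{lemma}\label{lem:ceiling}
Let $U$ be a ceiling for block $n$, let $G=\norm{U-V^\dagger}$, and let $k\in B_n$ with $k\le K$. Then
\[
\norm{V_k-V^\dagger}\le zG+\omega,\qquad \spn(V_k-U)\le(1+z)G+2\omega,\qquad V_k-V^\dagger\le\frac z{1+z}G+\omega .
\]
\end{lemma}
\begin{proof}
Put $w=U-V^\dagger$, so that $0\le w\le G$. By \eqref{eq:close}, $|(P_k-P)V^\dagger|\le\nu+\epsilon G$. The first claim follows from $\norm{V_k-V^\dagger}\le H\norm{T_kV^\dagger-TV^\dagger}$.

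Next, $T_kU\le TU+\gamma\nu\le U+\gamma\nu$, so $V_k\le U+\omega$. The first claim gives $V_k-U\ge-(1+z)G-\omega$. These two bounds prove the second claim.

For the third, let $f=V_k-\omega-V^\dagger$ and $s=\sup f$. We have just shown that $f\le w$, so $s\le G$. Fix $(x,a)$. The measure $p\wedge p_k$ has mass $1-t$, where $t=\TV(p,p_k)\le\epsilon$. Since $f-w\le0$,
\begin{align*}
p_kV_k-pV^\dagger&=\omega+(p_k-p)U+p_k(f-w)+pw\\
&\le\omega+\nu+(p\wedge p_k)f+(p-p\wedge p_k)w\\
&\le\omega+\nu+(1-t)s+tG\;\le\;\omega+\nu+s+\epsilon(G-s).
\end{align*}
As $V_k-V^\dagger\le\gamma\sup_{x,a}(p_kV_k-pV^\dagger)$ and $\gamma(\omega+\nu)=\omega$, we obtain $s\le\gamma s+\gamma\epsilon(G-s)$. This is $s\le z(G-s)$, which is the third claim.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $(n+1)m\le K$, let $U$ be a ceiling for block $n$, and let $D=\max_{k\in B_n}\spn(V_k-U)$. At every $(x,a)$,
\[
\frac1m\sum_{k\in B_n}|(p-p_k)V_k|\le3\nu+\frac{\epsilon D}{\sqrt m}.
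\]
\end{lemma}
\begin{proof}
Let $g_k=F_k(p)-F_k(p_k)$ for the last index of $B_n$, and $g_k=F_{k+1}(p_{k+1})-F_k(p_k)$ for the other indices. The sum telescopes, so $\sum_{k\in B_n}g_k\le2\epsilon^2$.

If $k$ is not last, then $I_{k+1}=I_k\cup\{k\}$, and Lemma~\ref{lem:pyth} applied to $F_k$ gives
\[
g_k\ge\KL(p_{k+1}\|p_k)+\beta^{-2}\Big[(p_{k+1}V_k-\psi_k)^2+\sum_{j\in I_k}\big((p_{k+1}-p_k)V_j\big)^2\Big].
\]
We decompose
\[
(p-p_k)V_k=(pV_k-\psi_k)+\big[(\psi_k-p_{k+1}V_k)+(p_{k+1}-p_k)U\big]+(p_{k+1}-p_k)(V_k-U).
\]
By Cauchy--Schwarz, the bracket is at most $\beta\sqrt{(1+1/m)g_k}$ in absolute value. Pinsker's inequality bounds the last term. Therefore
\begin{equation}\label{eq:onestep}
|(p-p_k)V_k|\le\xi+\beta\sqrt{2g_k}+D\sqrt{g_k/2}.
\end{equation}
If $k$ is last, \eqref{eq:onestep} follows in the same way from $(p-p_k)V_k=(p-p_k)U+(p-p_k)(V_k-U)$ and Lemma~\ref{lem:pyth} with $q=p$.

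Since $\frac1m\sum_k\sqrt{g_k}\le\epsilon\sqrt{2/m}$, the average of \eqref{eq:onestep} is at most $\xi+\sqrt2\,\nu+\epsilon D/\sqrt m$. Finally, $\xi\le\nu$ because $d\ge|I_{(n+1)m}|\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
We construct ceilings $U_n$ for $n\le\lfloor K/m\rfloor$ and write $G_n=\norm{U_n-V^\dagger}$. The constant $U_0=H$ is a ceiling for block $0$, and $G_0\le H$. Given $U_n$ with $(n+1)m\le K$, let
\[
\bar V=\frac1m\sum_{k\in B_n}V_k,\qquad \zeta=\gamma\Big(3\nu+\frac\epsilon{\sqrt m}\big((1+z)G_n+2\omega\big)\Big).
\]
By Lemmas~\ref{lem:ceiling} and~\ref{lem:avg}, at every $(x,a)$,
\[
r+\gamma P\bar V\le\frac1m\sum_{k\in B_n}(r+\gamma P_kV_k)+\zeta .
\]
Take the maximum over actions in Control, or the average under the policy in PE. Since $T_kV_k=V_k$, we get $T\bar V\le\bar V+\zeta$. Hence $U_{n+1}=\bar V+H\zeta$ is a ceiling for block $n+1$. By the third claim of Lemma~\ref{lem:ceiling} and $z/\sqrt m\le\gamma_m<1$,
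\[
G_{n+1}\le\frac z{1+z}G_n+\omega+H\zeta=\gamma_mG_n+\Big(4+\frac{2z}{\sqrt m}\Big)\omega\le\gamma_mG_n+6\omega .
\]
For $n=\lfloor K/m\rfloor$ this gives $G_n\le E$. As $K\in B_n$, the first claim of Lemma~\ref{lem:ceiling} is the value bound.

In Control, $V_K$ is the value of $\pi_K$ under $P_K$. By \eqref{eq:close} and the second claim of Lemma~\ref{lem:ceiling},
\[
\norm{V_K-V^{\pi_K}}\le\gamma H\norm{(P-P_K)V_K}\le\omega+z\big((1+z)E+2\omega\big).
\]
Adding the value bound gives the policy bound. Lastly, $m\ge4z^2(1+z)^4$ implies $z(1+z)/\sqrt m\le1/(2(1+z))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
Let $M=\norm{\emod}^2+\log C_0$, let $\mathcal Q=\{q:\KL(q\|\kappa)\le M\}$, and let $\|f\|_{\mathcal Q}=\sup_{q\in\mathcal Q}q|f|$. By \eqref{eq:budget}, $\mathcal Q$ contains every $p$ and every $p_k$.

Define $t_k(x)=\max_a\TV(p_{k+1},p_k)\in[0,1]$. By \eqref{eq:budget}, $t_k\to0$ pointwise, so $\kappa t_k\to0$. For $q\in\mathcal Q$ and $y>0$, the Donsker--Varadhan inequality and $e^{yt_k}\le1+e^yt_k$ give
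\[
y\,qt_k\le M+\log\kappa(e^{yt_k})\le M+e^y\kappa t_k .
\]
Letting $k\to\infty$ and then $y\to\infty$ shows that $\|t_k\|_{\mathcal Q}\to0$.

Let $e_k=V_k-V^\dagger$. Since $(P_{k+1}-P)V_k=0$,
\begin{equation}\label{eq:smooth}
\norm{e_{k+1}}\le H\norm{(P_{k+1}-P)V^\dagger}=H\norm{(P_{k+1}-P)e_k}\le2H\|e_k\|_{\mathcal Q}.
\end{equation}
In particular, $\norm{e_k}\le2H\norm{e_{k-1}}$ for $k\ge1$, so $u=V_k-V_{k-1}$ satisfies $\spn(u)\le6H\norm{e_{k-1}}$. Also $(P-P_k)V_k=(P_{k+1}-P_k)u$. Thus, pointwise,
\[
|e_k|\le|T_kV_k-TV_k|+|TV_k-TV^\dagger|\le t_k\,\spn(u)+\gamma\|e_k\|_{\mathcal Q}.
\]
It follows that $\|e_k\|_{\mathcal Q}\le H\|t_k\|_{\mathcal Q}\,\spn(u)$. With \eqref{eq:smooth}, we get $\norm{e_{k+1}}\le12H^3\|t_k\|_{\mathcal Q}\norm{e_{k-1}}$. The factor tends to zero, which proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:tr}}\label{app:tr}

Let $\pi^*$ be a deterministic optimal policy and let $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$. Write $\sigma^2f=Pf^2-(Pf)^2$. We regard functions of $x$ as functions of $(x,a)$ when needed. Each $\eta\in\mathcal O$ has mass $\gamma H$, and telescoping gives, for bounded $f$ on $\X$,
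\begin{equation}\label{eq:tele}
\eta^\pi_{x,a}(f-\gamma Pf)=\gamma(Pf)(x,a).
\end{equation}

\begin{lemma}\label{lem:var}
If $0\le f\le M$ and $f-\gamma Pf\le c$ on $\X\times\A$ for a function $c\ge0$, then $\gamma\,\eta(\sigma^2f)\le2M\eta c$ for all $\eta\in\mathcal O$.
\end{lemma}
\begin{proof}
We have $\gamma\sigma^2f\le\gamma Pf^2-(\gamma Pf)^2=(\gamma Pf^2-f^2)+(f+\gamma Pf)(f-\gamma Pf)$. The first term has a nonpositive integral by \eqref{eq:tele}, and the second is at most $2Mc$.
\end{proof}

We say that a function $V$ has \emph{scale} $S$ if
\begin{equation}\label{eq:scale}
\norm{V-V^*}\le S\qquad\text{and}\qquad\gamma\,\eta\big(\sigma^2(V-V^*)\big)\le S(S+\eta\Delta)\quad\text{for all }\eta\in\mathcal O .
\end{equation}
The initial function $V=0$ has scale $2H$. This follows from Lemma~\ref{lem:var} with $f=V^*$, $M=H$, and $c=1+\Delta$.

The next three lemmas concern a single round $k$. Let $V,W,R$ be the variables at its start, and note that $W=TV$. Suppose that $V$ has scale $S$, and define
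\begin{gather*}
e=V-V^*,\qquad e'=V'-V^*,\qquad N=\norm{\gamma Pe},\qquad N'=\norm{\gamma Pe'},\\
B=N+R,\qquad D=B+S,\qquad b=\gamma|(P-P_k)V'| .
\end{gather*}
Then $\norm{W-V^*}\le N$, $\norm{TV'-V^*}\le N'$, and $\norm{e'}\le B$. Let $P_{k+1}$ be the correction after the two queries of the round. Put $h_k(x,a)=h(p_{k+1},p_k)$ and $\theta_k=\sup_{\eta\in\mathcal O}\eta h_k$. If $\mu$ dominates $\mathcal O$, then $\theta_k\le\mu h_k$. Summing, using \eqref{eq:budget}, and taking the infimum over $\mu$ gives
\begin{equation}\label{eq:theta}
\sum_k\theta_k\le\Gamma .
\end{equation}

\begin{lemma}\label{lem:res}
For all $\alpha,\alpha'>0$, $\;b\le\gamma\alpha\,\sigma^2e+\gamma\alpha'\sigma^2e'+h_k\,(2D+1/\alpha+1/\alpha')$.
\end{lemma}
\begin{proof}
Let $u=V'-V=e'-e$, so that $\spn(u)\le2D$. The kernel $P_k$ agrees with $P$ on $V$, which is either zero or was queried earlier. The kernel $P_{k+1}$ agrees with $P$ on $V$, $V'$, and $u^2$. Hence $(p-p_k)V'=(p_{k+1}-p_k)u$ and $\mathrm{Var}_{p_{k+1}}(u)=\sigma^2u$. Lemma~\ref{lem:hel} and the triangle inequality for standard deviations give
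\[
b\le\gamma\Big(2Dh_k+2\sqrt{h_k\sigma^2e}+2\sqrt{h_k\sigma^2e'}\Big).
\]
Now apply $2\sqrt{hv}\le\alpha v+h/\alpha$, with $\alpha$ and with $\alpha'$.
\end{proof}

\begin{lemma}\label{lem:acc}
Suppose that the round is accepted or that $N\le R$. If $\theta_k\le t^2$ with $0<t\le1/2$, then $N'\le10tD$.
\end{lemma}
\begin{proof}
By assumption, at each $x$ the interval $[W(x)-R,W(x)+R]$ contains $TV'(x)$ or $V^*(x)$. Let $f$ be $e'$ or $-e'$. We first find a deterministic policy $\pi$, equal to $\pi^*$ on $\{f\le0\}$, such that
\begin{equation}\label{eq:drift}
f\le\gamma Pf+b-\Delta\quad\text{at }(x,\pi(x))\text{ whenever }f(x)>0 .
\end{equation}
We use the identity $r+\gamma PV'-V^*=\gamma Pe'-\Delta$.

Let $f=e'$ and $V'(x)>V^*(x)$. If $V'(x)\le T_kV'(x)$, take an action that attains $T_kV'(x)$. Otherwise $V'(x)=W(x)-R$. Then $V^*(x)$ lies outside the interval, so $V'(x)\le TV'(x)$, and we take an action that attains $TV'(x)$. In both cases $V'\le r+\gamma PV'+b$ at the chosen action, which is \eqref{eq:drift}.

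Let $f=-e'$ and $V'(x)<V^*(x)$. Either $V'(x)\ge T_kV'(x)$ or $V'(x)=W(x)+R$. In the latter case $V^*(x)$ lies outside the interval, so $V'(x)\ge TV'(x)$. In both cases $V'\ge r+\gamma PV'-b$ at every action. Taking $\pi=\pi^*$, for which $\Delta=0$, gives \eqref{eq:drift}.

We next remove the variance of $f$ from $b$ by a convex change of variable. Let $J(y)=y+y^2/(2D)$. Since $J$ is convex with $J(0)=0$,
\[
\gamma PJ(f)=\gamma J(Pf)+\frac{\gamma\sigma^2f}{2D}\ge J(\gamma Pf)+\frac{\gamma\sigma^2f}{2D}.
\]
As $|f|\le D$, we have $1\le J'(f)\le2$ on $\{f>0\}$. At $(x,\pi(x))$ with $f(x)>0$, convexity, \eqref{eq:drift}, and Lemma~\ref{lem:res} with $\alpha=t/D$ and $\alpha'=1/(4D)$ give
\[
J(f)-J(\gamma Pf)\le J'(f)(f-\gamma Pf)\le2b-\Delta\le\frac{\gamma\sigma^2f}{2D}+2c-\Delta,
\]
where $c=\gamma(t/D)\sigma^2e+h_k(6D+D/t)\ge0$. Hence $J(f)\le\gamma PJ(f)+2c-\Delta$ at these pairs.

Let $g=\max\{J(f),0\}$, so that $g\ge f$. On $\{f\le0\}$ we have $g=0$ and $\Delta(x,\pi(x))=0$. Therefore $g-\gamma Pg\le2c-\Delta$ at $(x,\pi(x))$ for every $x$. For any $(x,a)$, let $\eta=\eta^\pi_{x,a}$. By \eqref{eq:tele} and \eqref{eq:scale},
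\[
\gamma(Pf)(x,a)\le\gamma(Pg)(x,a)\le\frac{2t}DS(S+\eta\Delta)+2t^2\Big(6D+\frac Dt\Big)-\eta\Delta\le(4t+12t^2)D\le10tD .
\]
Here we used $S\le D$ and $2t\le1$. The two choices of $f$ together prove the lemma.
\end{proof}

\begin{lemma}\label{lem:scale}
If the round is accepted and $\theta_k\le t^2$ with $t>0$, then $V'$ has scale $S'=16B+(t+6t^2)D$.
\end{lemma}
\begin{proof}
Clearly $\norm{e'}\le B\le S'$. At each $x$, either $V'(x)\ge T_kV'(x)$ or $V'(x)=W(x)+R\ge TV'(x)$. So $V'\ge r+\gamma PV'-b$ at all pairs. The function $f=B-e'$ therefore satisfies $0\le f\le2B$ and $f-\gamma Pf\le(1-\gamma)B+\Delta+b$.

Fix $\eta\in\mathcal O$ and let $X=\gamma\,\eta(\sigma^2e')<\infty$. Lemma~\ref{lem:var} gives $X\le4B(B+\eta\Delta+\eta b)$. Lemma~\ref{lem:res} with $\alpha=\min\{t,1\}/D$ and $\alpha'=1/(8B)$ gives
\[
\eta b\le\alpha S(S+\eta\Delta)+\frac X{8B}+t^2\Big(10D+\frac1\alpha\Big)\le\frac X{8B}+\eta\Delta+(2t+11t^2)D .
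\]
The last step uses $\alpha S\le1$, $\alpha S^2\le tD$, and $t^2/\alpha\le(t+t^2)D$. Substituting and rearranging,
\[
X\le8B\big(B+2\eta\Delta+(2t+11t^2)D\big)\le16B(S'+\eta\Delta)\le S'(S'+\eta\Delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tr}]
Let $t_0=\rho^3/1300$, and call round $k$ \emph{good} if $\theta_k\le t_0^2$. We track a scale $S$ for the current $V$, starting from $2H$. After an accepted round we update it by Lemma~\ref{lem:scale}, with $t=t_0$ if the round is good and $t=\sqrt{1+\theta_k}$ otherwise. Define
\[
Z=\max\{2N/\rho,\;\rho S/64\},\qquad Y=\max\{Z,R\},\qquad\Psi=Y^2/R .
\]
Initially $Z\le R=2H/\rho$, so $\Psi=2H/\rho$. Since $\rho\le1/2$, we always have $B\le5Y/4$ and $D\le65Y/\rho$. A superscript $+$ marks values after the round. In a good round, Lemma~\ref{lem:acc} gives
\begin{equation}\label{eq:good}
N'\le10t_0D\le\rho^2Y/2\qquad\text{if the round is accepted or }N\le R .
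\end{equation}

\emph{Good and accepted.} We have $S'\le20Y+2t_0D\le21Y$. With \eqref{eq:good}, this gives $Z^+\le\rho Y$. As $R^+=\rho R$, we get $Y^+\le\rho Y$ and $\Psi^+\le\rho\Psi$.

\emph{Good and rejected.} Suppose that $R>\rho Z$. Then $N<R/2$ and $Y\le R/\rho$, so \eqref{eq:good} gives $N'\le R/2$. Thus $\norm{TV'-W}\le N'+N\le R$, which contradicts rejection. Hence $R^+=R/\rho\le Z=Z^+$. It follows that $Y^+=Y$ and $\Psi^+=\rho\Psi$.

\emph{Not good.} If the round is rejected, then $Y^+\le Y/\rho$ and $\Psi^+\le\Psi/\rho$. If it is accepted, then $2N'/\rho\le2B/\rho\le\rho^{-3}Y$. Also $t+6t^2\le7(1+\theta_k)$, so
\[
\frac{\rho S'}{64}\le\frac{10+455(1+\theta_k)}{64}\,Y\le8(1+\theta_k)Y\le\rho^{-3}(1+\theta_k)Y .
\]
In both cases $\Psi^+\le\rho^{-7}(1+\theta_k)^2\Psi$. We have $(1+\theta_k)^2\le e^{2\theta_k}\le\rho^{-3\theta_k}$. Since $\theta_k>t_0^2$, we also have $8+3\theta_k\le9\theta_k/t_0^2$.

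Every round therefore satisfies $\Psi^+\le\rho^{\,1-9\theta_k/t_0^2}\,\Psi$. By \eqref{eq:theta} and $9\cdot1300^2\le c_0$, after $K$ rounds
\[
\norm{Q-Q^*}=N\le\frac{\rho Y}2\le\frac{\rho\Psi}2\le H\rho^{\,K-c_0\Gamma/\rho^6}.
\]
For the second statement, the given $\rho$ is at most $1/2$ and makes the exponent equal to $K/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{lemma}\label{lem:chain}
Let $K\ge0$ be an integer and let $\tau=\min\{1,\sqrt{\Gamma/(2K)}\}$, with $\tau=1$ if $K=0$. For every deterministic algorithm that makes $K$ queries, there is a finite one-action problem with $\Gamma(P,\hat P)\le\Gamma$ on which its error is at least $\frac H3\gamma^{K+1}\tau^K$.
\end{lemma}
\begin{proof}
\emph{The family.} The states form layers $\X_0,\dots,\X_{K+1}$, and $\kappa_i$ is the uniform distribution on $\X_i$. The layer $\X_0=\{-1,+1\}$ is absorbing under both $P$ and $\hat P$. The reward is $1$ at the state $+1$ and $0$ elsewhere. Each of $\X_1,\dots,\X_K$ has $n=3K(K+1)$ states, and $\X_{K+1}$ has one state.

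Let $s_0(\pm1)=\pm1$ and $s_{K+1}\in\{-1,+1\}$. For $1\le i\le K$, let $s_i:\X_i\to[-1,1]$ satisfy $\kappa_is_i=0$. Put $\tau_i=\tau$ for $i\le K$ and $\tau_{K+1}=1$. For $x\in\X_i$ with $i\ge1$ and $y\in\X_{i-1}$, define
\[
\hat P(y|x)=\kappa_{i-1}(y),\qquad P(y|x)=\big(1+\tau_is_i(x)s_{i-1}(y)\big)\kappa_{i-1}(y).
\]
Since KL is at most the $\chi^2$-divergence, $\emod^2\le\tau_i^2$ on $\X_i$ for $i\ge1$. At times $t\ge1$, the process never visits $\X_{K+1}$. It visits each of $\X_1,\dots,\X_K$ at most once, with law at most $2\kappa_i$. So $\mu=2H\kappa_0+2\sum_{i=1}^K\kappa_i$ dominates $\mathcal O$, and $\Gamma(P,\hat P)\le2K\tau^2\le\Gamma$.

For $x\in\X_i$ with $i\ge1$, we have
\begin{equation}\label{eq:answer}
(P\phi)(x)=\kappa_{i-1}\phi+\tau_is_i(x)\,\kappa_{i-1}(s_{i-1}\phi).
\end{equation}
By induction, $V^*=\frac H2\gamma^i(1+a_is_i)$ on $\X_i$, where $a_0=1$ and $a_i=\tau_i\,\kappa_{i-1}(s_{i-1}^2)\,a_{i-1}$.

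\emph{The oracle.} On receiving the $j$th query $\phi_j$, choose $s_j$ to be a vertex of the nonempty polytope
\[
\big\{s\in[-1,1]^{\X_j}:\ \kappa_js=0,\ \ \kappa_j(s\phi_l)=0\text{ for }1\le l\le j\big\}.
\]
There are at most $K+1$ equality constraints, so at most $K+1$ coordinates of a vertex lie in $(-1,1)$. Thus $\kappa_j(s_j^2)\ge1-(K+1)/n$.

Answer the query by $\phi_j$ on $\X_0$, by \eqref{eq:answer} on the layers $1\le i\le j$, and by $\kappa_{i-1}\phi_j$ on the layers $i>j$. For $i>j$, the function $s_{i-1}$ is chosen at step $i-1\ge j$ and is orthogonal to $\phi_j$. So all answers agree with the final kernel, for both values of $s_{K+1}$.

The algorithm therefore returns the same output for both signs. The two true values at the state in $\X_{K+1}$ differ by $H\gamma^{K+1}a_{K+1}$, and $a_{K+1}=\tau^K\prod_{j=1}^K\kappa_j(s_j^2)\ge\frac23\tau^K$. For one of the signs, the error is at least half of this difference.
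\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y=L/\Gamma$, $\ell=\log(e+y)\ge1$, and $M=\Gamma+L/\ell$.

\emph{Upper bound.} VI started from zero needs at most $\lceil HL\rceil$ queries. For TR-MoCoVI, take $K=\lceil128c_0M\rceil$. Since $\ell\le\sqrt{e+y}$,
\[
\frac M\Gamma=1+\frac y\ell\ge\frac{\sqrt e+y}{\sqrt{e+y}}\ge\frac12\sqrt{e+y}.
\]
Hence $K/(2c_0\Gamma)\ge\sqrt{e+y}$. Theorem~\ref{thm:tr} bounds the error of $\max_aQ(\cdot,a)$ by $He^{-K\ell/24}\le He^{-L}$.

\emph{Lower bound.} Let $K$ be an integer with $0\le K\le\frac16\min\{HL,M\}$. As $\gamma\ge1/2$, we have $\log(1/\gamma)\le2/H$, so $\gamma^K\ge e^{-L/3}$.

If $K\le\Gamma/2$, then $\tau=1$. Otherwise $\Gamma<2K$, and $K\le M/6$ implies $K\le L/(4\ell)$. In that case $\log(2K/\Gamma)\le\ell$, and $\tau^K=\exp(-\frac K2\log(2K/\Gamma))\ge e^{-L/8}$.

In both cases, Lemma~\ref{lem:chain} gives an error of at least $\frac H6e^{-L/2}=\frac H6\sqrt\delta$. This exceeds $\delta H$ because $\delta<1/36$. Therefore $\mathsf N(\gamma,\Gamma,\delta)\ge\max\{1,\frac16\min\{HL,M\}\}$.
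\end{proof}

\end{document}
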